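# Function-on-Scalar Quantile Regression for Noisy Functional Data: Minimax Rates and Phase Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional quantile regression (FQR) is known to share the minimax rate of functional mean regression when the target is a quantile of the recorded values. We study the standard sampling model of functional data analysis, in which $n$ curves are recorded with measurement error at $T$ common locations, and take as target a quantile of the curves themselves. Suppose the paths have smoothness $r$, their marginal distribution functions have smoothness $s$, and $T$ grows like a power of $n$. We prove that the minimax rate is
$$
n^{-1/2}+T^{-r}+(nT)^{-1/(2+1/r+1/s)}+T^{-rs/(2r+1)}(\log n)^{-s/2}.
$$
The rate is exact up to constants, except for at most one growth exponent of $T$, where a logarithmic gap remains. Root-$n$ estimation therefore needs polynomially denser sampling for quantiles than for means, and there can be three phases instead of two. Our estimator does not use the error distribution. Linear presmoothing of each curve followed by pointwise estimation is shown to be suboptimal, even when combined with deconvolution. Above the root-$n$ threshold we obtain the Bahadur representation of the noiseless problem and asymptotically exact simultaneous confidence bands.

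*Keywords:* Functional data analysis; Quantile regression; Measurement error; Minimax rate; Phase transition; Bahadur representation.

## 1 Introduction

Function-on-scalar regression describes how the distribution of a random curve changes with a vector of covariates. In mass spectrometry, neuroimaging and similar applications, an effect may be confined to a minority of subjects, so conditional quantiles can be more informative than conditional means. In the same applications the curves are recorded by an imperfect instrument. This leads to the model
$$
Z_i(t)=X_i'\beta_\tau(t)+\eta_i(t),\qquad Y_{il}=Z_i(t_l)+\epsilon_{il},\qquad i=1,\dots,n,\quad l=1,\dots,T. \tag{1.1}
$$
Here $Z_i$ is a latent curve on $[0,1]$, $X_i\in\mathbb R^d$, and $\eta_i(t)$ has conditional $\tau$th quantile zero. The locations are $t_l=l/T$, and the $\epsilon_{il}$ are centered measurement errors. We observe the $X_i$ and $Y_{il}$ and wish to estimate $\beta_\tau$.

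For the mean function under this sampling scheme, Cai and Yuan (2011) proved that the optimal rate is $n^{-1/2}+T^{-r}$ for curves of smoothness $r$. Thus there is one phase transition, at $T\asymp n^{1/(2r)}$, and measurement errors do not affect it. Related transitions are known for covariances (Zhang and Wang, 2016) and principal components (Yan and Yao, 2026). Liu, Li and Morris (2020), whose paper is our starting point, found the same rate and transition in FQR. They fit a quantile regression at each location, interpolate, and derive simultaneous bands under a zero-crossing condition on the residuals. Kalogridis and Van Aelst (2020) obtained this rate for $M$-type smoothing splines.

In these two quantile papers, any measurement error counts as part of the response. For a mean this makes no difference, but for a quantile it changes the target. If $Z(t)$ is $N(0,1)$ in one group and $N(0,4)$ in another, standard normal errors shrink every quantile difference by the factor $\sqrt5-\sqrt2$, however large $n$ and $T$ are. To our knowledge, it has remained unknown how densely noisy curves must be sampled to recover their own quantiles.

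Three lines of work bear on this question. For a scalar observed once with Gaussian error, distribution and quantile estimation are deconvolution problems with logarithmic rates; see Fan (1991), and Hall and Lahiri (2008) and Dattner, Reiß and Trabs (2016) for other error laws. Jochmans and Weidner (2019) let the noise variance be of order $1/T$, which corresponds to constant curves, and obtain root-$n$ inference by bias correction when $n/T^4\to0$. Finally, one can smooth each curve and treat it as fully observed (Hall, Müller and Wang, 2006; Zhang and Chen, 2007). We show that combining presmoothing with deconvolution does not give the optimal rate.

Our principal contribution is theoretical. Let $s>1$ be the smoothness of the conditional distribution function of $Z(t)$, and put
$$
A=T^{-r/(2r+1)},\qquad \delta=(nT)^{-1/(2+1/r+1/s)},\qquad
\rho=n^{-1/2}+T^{-r}+\delta+\Big(\frac{A}{\sqrt{\log n}}\Big)^{s}. \tag{1.2}
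$$
We prove that $\rho$ is the minimax rate, with a logarithmic gap in one boundary case. For $T=n^\gamma$, the transition to the rate $n^{-1/2}$ occurs at
$$
\gamma_c=\max\Big\{\frac1{2r}+\frac1{2s},\ \frac1s+\frac1{2rs}\Big\}. \tag{1.3}
$$
For example, when $r=s=2$, about $n^{1/4}$ measurements per curve suffice for the mean. Quantiles need about $n^{5/8}$, and presmoothing needs at least about $n^{3/4}$.

On the methodological side, we replace the unobservable indicator in the quantile score by a nearly unbiased estimate. It is a Taylor expansion of growing order whose terms combine smoothers at many bandwidths. For $\gamma>\gamma_c$ it gives, to first order, the inference that complete noiseless curves would give. On the computational side, the method keeps the distributed structure of Liu, Li and Morris (2020). Curves are processed separately, and a $d$-dimensional problem is then solved at each location of interest.

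Section 2 constructs the estimator and gives its Bahadur representation. Section 3 treats simultaneous bands, Section 4 contains the minimax theory, and Section 5 discusses what remains open. All proofs are in the supplement that follows the references.

**Model and Notation.** The subjects in (1.1) are i.i.d. The quantities $\tau\in(0,1)$, $d$, $r>0$ and $s>1$ are fixed, and $\log T/\log n\to\gamma\in(0,\infty)$. The four terms of $\rho$ are then $n^{-e_j+o(1)}$, where
$$
e_1=\frac12,\qquad e_2=r\gamma,\qquad e_3=\frac{1+\gamma}{2+1/r+1/s},\qquad e_4=\frac{rs\gamma}{2r+1}.
$$
Set $e_*=\min_je_j$. We write $\mathbb E_n$ for the average over subjects, $\|\cdot\|$ for the Euclidean or operator norm, and $\|V\|_p=(\mathbb E\|V\|^p)^{1/p}$. With $k=\lceil s\rceil-1$, the norm $\|f\|_{C^s}$ is the sum of the sup norms of $f,\dots,f^{(k)}$ and the Hölder constant of order $s-k$ of $f^{(k)}$. Positive constants $c,C$ may change between lines. They depend only on the fixed parameters, the constant $M$ below, and any fixed tuning or moment exponents. All statements are for sufficiently large $n$.

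## 2 Uniform Bahadur Representation

Let $\mathcal P$ be the set of laws that satisfy the following conditions, for a given $M\ge1$, every $t\in[0,1]$ and every covariate value $x$.

- **(A1)** $\|X\|\le M$, $\lambda_{\min}(\mathbb E[XX'])\ge1/M$, and $\|\beta_\tau(t)\|\le M$.
- **(A2)** The distribution function $F_{t,x}$ of $\eta(t)$ given $X=x$ satisfies $F_{t,x}(0)=\tau$, $F'_{t,x}(0)\ge1/M$ and $\|F_{t,x}\|_{C^s}\le M$.
- **(A3)** There is a random polynomial $p_t$ of degree less than $r$, with $p_t(t)=Z(t)$, such that $R_{t,u}=|Z(u)-p_t(u)|/|u-t|^r$ satisfies
$$
\mathbb E\big[e^{R_{t,u}^2/M^2}\,\mathbf 1\{Z(t)\in I\}\mid X=x\big]\le M|I|
$$
for all $u\ne t$ and all intervals $I$.
- **(A4)** Given $X$ and the curve $Z$, the errors $\epsilon_1,\dots,\epsilon_T$ are independent and centered, and $\mathbb E[e^{\epsilon_l^2/M^2}\mid X,Z]\le2$.

*Remark 1.* The density assumptions of Liu, Li and Morris (2020) correspond to $s=2$. Assumption (A3) holds, for a suitable $M$, if the paths lie in a ball of $C^r$ and the conditional densities are bounded. It also holds if, given $X$, the variables $Z(t)$ and $Z(u)-p_t(u)$ are jointly Gaussian, the variance of $Z(t)$ is bounded below, and the second moment of $R_{t,u}$ is bounded. To see this, regress $Z(u)-p_t(u)$ on $Z(t)$. The stationary Ornstein–Uhlenbeck process is thus covered with $r=1/2$. Under (A4) the error laws are unknown and may depend on the location, the covariates and the curve.

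### 2.1 Corrected Score Estimator

Fix $t$ and a subject, whose index we omit. Put $m=\lceil r\rceil$, $K=\lceil r\log_2T\rceil$, and
$$
h_v=2^{-v}T^{-1/(2r+1)}\quad(v=0,1,\dots),\qquad N=\min\{v\ge0:\ h_v^r\le\delta\}.
$$
Note that $h_0^r=(Th_0)^{-1/2}=A$ and $N\le C\log n$.

*Smoothers.* Given a residue class of indices modulo $2k$ and a bandwidth $h$, let $\nu=\lceil Th/k\rceil$. Take the $m\nu$ locations of the class that are nearest to $t$, breaking ties to the left. Number them from left to right and group them by their number modulo $\nu$. In each group, interpolate the $m$ observations by a polynomial of degree $m-1$ and evaluate it at $t$. The smoother is the average of these $\nu$ values.

Let $\tilde Z$ be the smoother from the even indices with bandwidth $h_0$. For $1\le j\le k\le K$, let $S_{kj}(h)$ be the smoother from the indices $l\equiv2j-1\pmod{2k}$.

*Powers of the pilot error.* Put $D_{kj0}=S_{kj}(h_0)-\tilde Z$ and $D_{kjv}=S_{kj}(h_v)-S_{kj}(h_{v-1})$ for $v\ge1$. We estimate $(Z(t)-\tilde Z)^k$ by
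$$
V_k=\sum_{v_1+\dots+v_k\le N}\ \prod_{j=1}^kD_{kjv_j}, \tag{2.1}
$$
where the $v_j$ are nonnegative integers.

*Corrected score.* Choose $G$ with $G(-\infty)=0$ such that the Fourier transform of $G'$ is even, infinitely differentiable, supported in $[-1,1]$, and equal to one near zero. For a bandwidth $b$, put $g(y)=G(y/b)$. Our substitute for $\mathbf 1\{Z(t)\le y\}$ is
$$
\hat I(y,t)=g(y-\tilde Z)+\sum_{k=1}^K\frac{(-1)^k}{k!}\,g^{(k)}(y-\tilde Z)\,V_k. \tag{2.2}
$$
The estimator is a measurable minimizer
$$
\hat\beta_\tau(t)\in\operatorname*{argmin}_{\|\theta\|\le2M}\|\Psi_n(\theta,t)\|,\qquad
\Psi_n(\theta,t)=\frac1n\sum_{i=1}^nX_i\{\hat I_i(X_i'\theta,t)-\tau\}. \tag{2.3}
$$

*Remark 2.* A product in (2.1) has mean of order $A^k2^{-r\sum v_j}$ and standard deviation of order $A^k2^{\sum v_j/2}$, up to factors depending on $k$. Restricting the sum of the levels therefore gives nearly the bias of the finest bandwidth, while the variance of that bandwidth is paid only once. This is the sparse-grid idea of Smolyak (1963). Related truncations were used for nonlinear functionals by Kerkyacharian and Picard (1996) and Robins et al. (2008). Taylor bias correction is developed in Nemirovski (2000), and the use of a separate split for each order follows Koltchinskii and Li (2023). Corrected quantile losses for errors in covariates appear in Wang, Stefanski and Zhu (2012).

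### 2.2 Representation above the Threshold

Define
$$
J_\tau(t)=\mathbb E[XX'F'_{t,X}(0)],\qquad \psi_i(t)=X_i(\mathbf 1\{\eta_i(t)\le0\}-\tau).
$$
The estimator can be evaluated at any $t$. For inference we use the grid $\mathcal T_n=\{0,1/n,\dots,1\}$, whatever the value of $T$. The condition $\gamma>\gamma_c$ is equivalent to $\min(e_3,e_4)>1/2$ and implies $e_2>1/2$. It allows the choice
$$
b=n^{-\zeta},\qquad \frac1{2s}<\zeta<\min\Big\{\frac{e_3}s,\frac{e_4}s,\frac12\Big\}. \tag{2.4}
$$

**Theorem 1 (Uniform Bahadur Representation).** *Let $\gamma>\gamma_c$ and choose $b$ by (2.4). Then*
$$
\hat\beta_\tau(t)-\beta_\tau(t)=-J_\tau(t)^{-1}\frac1n\sum_{i=1}^n\psi_i(t)+r_n(t),
$$
*where, for some $c>0$,*
$$
\sup_{P\in\mathcal P}P\Big(\max_{t\in\mathcal T_n}\|r_n(t)\|>n^{-1/2-c}\Big)\le C/n .
$$

*Remark 3.* The leading term is that of quantile regression applied to the unobserved values $Z_i(t)$. Neither the measurement errors nor the sampling grid enter it.

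## 3 Simultaneous Confidence Band

Fix a unit vector $\boldsymbol a$, and write $\mu=\boldsymbol a'\beta_\tau$ and $\hat\mu=\boldsymbol a'\hat\beta_\tau$. Let $t^*$ be a point of $\mathcal T_n$ nearest to $t$. Section S.1 defines a standard deviation estimate $\hat\sigma$ and a multiplier bootstrap critical value $\hat C(\alpha)$.

**Theorem 2 (Simultaneous Confidence Band).** *Under the conditions of Theorem 1, uniformly over the laws in $\mathcal P$ for which $\beta_\tau$ is $M$-Lipschitz,*
$$
P\Big(|\hat\mu(t^*)-\mu(t)|\le\frac{\hat C(\alpha)\hat\sigma(t^*)}{\sqrt n}\ \text{ for all }t\in[0,1]\Big)=1-\alpha+O(n^{-c}).
$$

*Remark 4.* The band of Liu, Li and Morris (2020) needs $T\gg n^{1/2}$ and a zero-crossing condition. Here (A3) takes the place of the latter, and $\gamma_c$ can be smaller than $1/2$.

## 4 Minimax Rate and Phase Transitions

### 4.1 Lower and Upper Bounds

Let $\mathcal P_0\subset\mathcal P$ consist of the laws for which the errors are standard normal and independent of $(X,Z)$, and each coordinate of $\beta_\tau$ has $C^r$ norm at most $M$. The lower bound holds on this smaller class. Thus knowing the error law, or knowing that $\beta_\tau$ is as smooth as the paths, does not improve the rate.

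**Theorem 3 (Minimax Lower Bound).** *If $M\ge M_0(r,s,\tau,d)$, then*
$$
\inf_{\check\beta}\sup_{P\in\mathcal P_0}\mathbb E\int_0^1\|\check\beta(t)-\beta_\tau(t)\|^2dt\ge c\rho^2,
$$
*where the infimum is over all estimators.*

Call $(r,s,\gamma)$ *critical* if $e_3=e_4=e_*$. This happens exactly when $r+1\le s\le2r+1$ and $\gamma$ equals
$$
\gamma_*=\frac{2r+1}{(2r+1)s-r-1}.
$$

**Theorem 4 (Minimax Upper Bound).** *Suppose $(r,s,\gamma)$ is not critical, and let $b=C_0\rho^{1/s}$ with $C_0$ a sufficiently large constant. Then*
$$
\sup_{P\in\mathcal P}\ \sup_{t\in[0,1]}\mathbb E\|\hat\beta_\tau(t)-\beta_\tau(t)\|^2\le C\rho^2 .
$$
*In the critical case, the choice $b=\rho^{1/s}(\log n)^{3/2}$ gives the bound $C\rho^2(\log n)^{3s}$.*

Theorems 3 and 4 are our main result. They show that the rate $n^{-1/2}$ is attained when $\gamma>\gamma_c$, and that every estimator misses it by a power of $n$ when $\gamma<\gamma_c$. Comparing $e_1,\dots,e_4$ gives the following phases.

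| Smoothness | Rates as $\gamma$ increases | Transitions |
|---|---|---|
| $1<s\le r+1$ | $(A/\sqrt{\log n})^s$, then $n^{-1/2}$ | $\gamma_c$ |
| $r+1<s<2r+1$ | $(A/\sqrt{\log n})^s$, then $\delta$, then $n^{-1/2}$ | $\gamma_*$ and $\gamma_c$ |
| $s\ge2r+1$ | $T^{-r}$, then $\delta$, then $n^{-1/2}$ | $s/\{r(2s+1)\}$ and $\gamma_c$ |

*Remark 5.* The first two terms of $\rho$ form the rate of Cai and Yuan (2011) and Liu, Li and Morris (2020). The term $\delta$ is the rate of a bivariate nonparametric regression on location and quantile level, with $nT$ observations and smoothness $(r,s)$. It arises because only curves passing near the quantile are informative about it. The last term is a Gaussian deconvolution rate with noise level $A$, the accuracy with which one curve can be recovered. As $s\to\infty$, $\gamma_c$ decreases to the threshold $1/(2r)$ for the mean.

### 4.2 Presmoothing-based Estimators

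A natural alternative is to apply a linear smoother to each curve and then work one location at a time. The next theorem covers every deterministic bandwidth and every subsequent correction, including deconvolution with the true error law.

**Theorem 5 (Suboptimality of Presmoothing).** *Let $M\ge M_0$ and $t\in[0,1]$, and let $w_1,\dots,w_T$ be deterministic weights that sum to one. Every estimator $\check\beta(t)$ that depends on the data only through $(X_i,\sum_lw_lY_{il})_{i\le n}$ satisfies*
$$
\sup_{P\in\mathcal P_0}\mathbb E\|\check\beta(t)-\beta_\tau(t)\|^2\ge c\,(T\log n)^{-2rs/(2r+s)},
$$
*with $c$ independent of the weights.*

The exponent $e_5=rs\gamma/(2r+s)$ is smaller than $e_2$ and $e_4$. Also, $e_3$ lies between $1/2$ and $\gamma/(1/r+1/s)$, and the latter exceeds $e_5$. Hence presmoothing loses a power of $n$ whenever $e_5<1/2$, that is, whenever $\gamma<1/(2r)+1/s$. This range extends strictly beyond $\gamma_c$.

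## 5 Discussion

The agreement between the phase transitions for functional means and functional quantiles ends once measurement error is separated from the response. The required sampling frequency then depends on the smoothness of the marginal distributions as well as that of the paths. Above the threshold (1.3), the errors have no first-order cost. Below it, they slow the optimal rate in the way described by (1.2).

Several questions remain. We have not determined the logarithmic factor in the critical case. The tuning uses $r$ and $s$, and $C_0$ may depend on $M$, so an adaptive choice is desirable. We have treated a common grid and conditionally independent errors; subject-specific locations should remove the term $T^{-r}$, but we have not proved this. Finally, the results are asymptotic, and the finite-sample behavior of (2.3) has not been studied.

---

# Supplement

Section S.1 defines the band, Section S.2 states five lemmas, Section S.3 proves the theorems, and Section S.4 proves the lemmas. When $t$ is fixed we omit it and write $\beta=\beta_\tau(t)$. All bounds are uniform in $t$ and $P\in\mathcal P$.

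## S.1 Construction of the Simultaneous Confidence Band

Let $\boldsymbol u_1,\dots,\boldsymbol u_d$ be the standard basis. For $t\in\mathcal T_n$, let $\hat J_\tau(t)$ be the matrix with $j$th column
$$
n^{1/4}\{\Psi_n(\hat\beta_\tau(t)+n^{-1/4}\boldsymbol u_j,t)-\Psi_n(\hat\beta_\tau(t),t)\}.
$$
Define
$$
\hat\xi_i(t)=\boldsymbol a'\hat J_\tau(t)^{-1}X_i\{\hat I_i(X_i'\hat\beta_\tau(t),t)-\tau\},\qquad \hat\sigma(t)^2=\mathbb E_n\hat\xi(t)^2 .
$$
Let $\omega_1,\dots,\omega_n$ be independent standard normal multipliers. Then $\hat C(\alpha)$ is the $(1-\alpha)$ quantile, given the data, of
$$
\mathcal B=\max_{t\in\mathcal T_n}\Big|\frac1{\sqrt n}\sum_{i=1}^n\omega_i\frac{\hat\xi_i(t)}{\hat\sigma(t)}\Big| .
$$
If some $\hat J_\tau(t)$ is singular or some $\hat\sigma(t)$ vanishes, the band is the whole line.

## S.2 Statement of Lemmas

Write $\lambda=A/b$ and $\chi(u)=(1+|u|)^{-2}$, and define
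$$
W(y)=\hat I(y)-g(y-Z(t)),\qquad \Psi(\theta)=\mathbb E\big[X\{F_{t,X}(X'(\theta-\beta))-\tau\}\big].
$$
For a constant $C_1$, put
$$
\Gamma=\inf_{0<u\le1/2}\exp(2uN+C_1\lambda^2/u^2).
$$
The choice $u=1/\log n$ shows that
$$
\lambda\le1/\log n\quad\Longrightarrow\quad\Gamma\le C. \tag{S.1}
$$

We use two standard inequalities. Let $Q\subset\mathbb R^d$ be a cube of side $b$ and $\Phi$ a smooth random function. Applying $\sup|f|\le b^{-1}\int|f|+\int|f'|$ in each coordinate, and then Minkowski's inequality, gives
$$
\Big\|\sup_{\theta\in Q}\|\Phi(\theta)\|\Big\|_p\le2^d\max_{\mathcal S\subset\{1,\dots,d\}}\ \sup_{\theta\in Q}b^{|\mathcal S|}\|\partial_{\mathcal S}\Phi(\theta)\|_p, \tag{S.2}
$$
where $\partial_{\mathcal S}$ differentiates once in each coordinate of $\mathcal S$. Next, for $p\ge2$, Rosenthal's inequality states that $\|(\mathbb E_n-\mathbb E)V\|_p\le C(n^{-1/2}\|V\|_2+n^{1/p-1}\|V\|_p)$. If $nb\ge1$, it yields
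$$
\|V\|_q\le Bb^{1/q}\text{ for }q\in\{2,p\}\quad\Longrightarrow\quad\|(\mathbb E_n-\mathbb E)V\|_p\le CB(b/n)^{1/2}. \tag{S.3}
$$

**Lemma 1.** *For $k\le K$ and $h\le h_0$, each smoother of Section 2.1 has the form $\sum_lw_lY_l$ with deterministic weights. It reproduces the value at $t$ of every polynomial of degree less than $r$, and*
$$
w_l=0\ \text{ if }|t_l-t|>2m(h+k/T),\qquad\sum_l|w_l|\le C,\qquad\sum_lw_l^2\le\frac{Ck}{Th}.
$$
*The smoother is the same for all $h\le k/T$.*

**Lemma 2.** *Fix $p\ge2$ and an integer $\ell\ge0$. For a sufficiently large $C_1$, all $b\in(0,1]$, and all $x$ and $y$,*

*(i)* $\ \big|\mathbb E[\hat I(y)\mid X=x]-P(Z(t)\le y\mid X=x)\big|\le C\big(b^s+\Gamma h_N^r+e^{C_1\lambda^2}T^{-r}\big)$;

*(ii)* $\ \mathbb E\big[|b^\ell W^{(\ell)}(y)|^p\mid X=x\big]^{1/p}\le C\,\Gamma\,b^{1/p}(Th_Nb^2)^{-1/2}$.

**Lemma 3.** *Fix $p\ge2$, let $C_1$ be sufficiently large, and suppose $\max(\delta^{1/s},1/n)\le b\le1$. Put*
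$$
\varrho=n^{-1/2}+b^s+\Gamma\delta+e^{C_1\lambda^2}T^{-r}.
$$
*(i) We have $(nTh_Nb)^{-1}\le2\delta^2$. For every cube $Q$ of side $b$,*
$$
\Big\|\sup_{\theta\in Q}\|(\mathbb E_n-\mathbb E)XW(X'\theta)\|\Big\|_p\le C\Gamma\delta,\qquad
\Big\|\sup_{Q}\|\Psi_n-\Psi\|\Big\|_p\le C\varrho .
$$
*(ii) If $\varrho\le b$, then $\|\hat\beta-\beta\|_p\le C\varrho$.*

**Lemma 4.** *Let $\varsigma>0$ and $0<h\le1$. If $\|f^{(j)}\|_\infty\le Bh^{\varsigma-j}$ for $0\le j\le\lceil\varsigma\rceil$, then $\|f\|_{C^\varsigma}\le CB$.*

The last lemma adapts the high-frequency perturbations of deconvolution theory (Carroll and Hall, 1988; Fan, 1991). Let $U$ be normal with variance one and $P(U\le0)=\tau$, and denote its distribution function and density by $F_U$ and $f_U$. Given $0<\sigma\le n^{-c}$, put
$$
L=\lceil100\log(nT)\rceil,\qquad\omega=\sqrt L/\sigma .
$$
Let $f_H$ be the density of a sum of $L$ independent uniform variables on $[-\pi/\omega,\pi/\omega]$, and let $z_*$ be the $\tau$th quantile of $f_U*f_H$. For $\vartheta\in\{0,1\}$, let $H$ have conditional density, given $U=u$,
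$$
f_\vartheta(y\mid u)=f_H(y)\big\{1+\vartheta\,\omega^{1-s}\sin\big(\omega(u+y-z_*)\big)\big\}. \tag{S.4}
$$

**Lemma 5.** *(i) The function (S.4) is a density and is at most $2f_H$. Moreover $\int e^{y^2/(C\sigma^2)}f_H(y)\,dy\le2$.*

*(ii) For $v\in[0,1]$, the distribution function of $U+vH$ has $C^s$ norm at most $C$. Its derivative at its $\tau$th quantile $z_\vartheta(v)$ is at least $c$, and $|z_\vartheta^{(j)}(v)|\le C\sigma$ for $0\le j\le m$.*

*(iii) $|z_1(1)-z_0(1)|\ge c\,\omega^{-s}$.*

*(iv) For every $u$ and every $\sigma'\ge\sigma/2$, the convolutions of $f_0(\cdot\mid u)$ and $f_1(\cdot\mid u)$ with $N(0,\sigma'^2)$ are within $C(nT)^{-2}$ in total variation.*

*The constants in this lemma do not depend on $M$.*

## S.3 Proofs of Theorems

**Proof of Theorem 1.** By (2.4), $b\ge\max(\delta^{1/s},1/n)$ and $\lambda\le1/\log n$, so $\Gamma\le C$. There is also $c_0>0$ such that
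$$
b^s+\delta+T^{-r}+(b/n)^{1/2}\le n^{-1/2-c_0}. \tag{S.5}
$$
Thus $\varrho\le Cn^{-1/2}\le b$. Write $\bar\psi=\mathbb E_n\psi$. For every fixed $p$, Lemma 3 and Rosenthal's inequality give
$$
\|\hat\beta-\beta\|_p+\|\bar\psi\|_p\le Cn^{-1/2}. \tag{S.6}
$$

Let $Q$ be the cube of side $b$ centered at $\beta$, and put $W_0(\theta)=g(X'\theta-Z(t))-\mathbf 1\{\eta\le0\}$. The function $G'$ is a Schwartz function with integral one, and $|X'(\theta-\beta)|\le Cb$ on $Q$. Hence, for $\theta\in Q$ and every $\mathcal S$,
$$
b^{|\mathcal S|}|\partial_{\mathcal S}W_0(\theta)|\le C\chi(\eta/b),\qquad\|\chi(\eta/b)\|_q\le Cb^{1/q}, \tag{S.7}
$$
where the second bound uses (A2). We have the identity
$$
\Psi_n-\Psi-\bar\psi=(\mathbb E_n-\mathbb E)XW+(\mathbb E_n-\mathbb E)XW_0+(\mathbb E\Psi_n-\Psi).
$$
Bound the first term by Lemma 3(i), the second by (S.2), (S.3) and (S.7), and the third by Lemma 2(i). Then (S.5) gives
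$$
\Big\|\sup_Q\|\Psi_n-\Psi-\bar\psi\|\Big\|_p\le Cn^{-1/2-c_0}. \tag{S.8}
$$

Choose $0<c_1<\min(c_0,1/2-\zeta,1/4)$ with $(1/2-c_1)\min(s,2)>1/2$, and take $p\ge2/c_1$. Apply Markov's inequality and a union bound over $\mathcal T_n$. With probability $1-O(1/n)$, the random variables in (S.6) and (S.8) are at most $n^{c_1}$ times their stated bounds, for all $t\in\mathcal T_n$.

On this event, $\hat\beta$ and $\theta^\circ=\beta-J_\tau^{-1}\bar\psi$ lie in $Q$, and $\|\theta^\circ\|\le2M$. Assumption (A2) gives
$$
\Psi(\theta)=J_\tau(\theta-\beta)+O\big(\|\theta-\beta\|^{\min(s,2)}\big). \tag{S.9}
$$
Consequently $\Psi_n(\theta)=J_\tau(\theta-\beta)+\bar\psi+O(n^{-1/2-c})$ at both $\theta=\hat\beta$ and $\theta=\theta^\circ$. Therefore $\|\Psi_n(\hat\beta)\|\le\|\Psi_n(\theta^\circ)\|=O(n^{-1/2-c})$, and so
$$
J_\tau(\hat\beta-\beta)+\bar\psi=O(n^{-1/2-c}).
$$
Since $\lambda_{\min}(J_\tau)\ge M^{-2}$, the theorem follows after decreasing $c$. ∎

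**Proof of Theorem 2.** Put $\xi_i(t)=\boldsymbol a'J_\tau(t)^{-1}\psi_i(t)$ and $\sigma(t)^2=\mathbb E\xi(t)^2$. These variables are centered and bounded, and $c\le\sigma(t)\le C$. As in the preceding proof, we turn moment bounds into bounds that hold on all of $\mathcal T_n$ with probability $1-O(1/n)$, at the cost of an arbitrarily small power of $n$.

Apply Lemma 3(i) to $Q$ and to the cubes $Q+n^{-1/4}\boldsymbol u_j$. Together with (S.9), this gives
$$
\|\hat J_\tau-J_\tau\|\le Cn^{1/4}\big(n^{-1/2+c_1}+n^{-\min(s,2)/4}\big)\le n^{-c}.
$$
Next let $\Omega=\sup_{\theta\in Q}|W(X'\theta)+W_0(\theta)|$ and $B=1+(Th_Nb^2)^{-1/2}$. Lemma 2(ii), (S.2) and (S.7) give $\|\Omega^2\|_q\le CB^2b^{1/q}$ for each fixed $q\ge1$. By (S.3) and Lemma 3(i),
$$
\|\mathbb E_n\Omega^2\|_p\le CB^2b\le C(b+n\delta^2)\le Cn^{-c},
$$
with $c$ independent of $p$. On the event considered, $\mathbb E_n(\hat\xi-\xi)^2\le C\|\hat J_\tau-J_\tau\|^2+C\,\mathbb E_n\Omega^2$. Using Hoeffding's inequality for $\mathbb E_n\xi^2$, we conclude that with probability $1-O(1/n)$,
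$$
\max_{\mathcal T_n}|\hat\sigma/\sigma-1|+\max_{\mathcal T_n}\mathbb E_n(\hat\xi/\hat\sigma-\xi/\sigma)^2\le n^{-c}. \tag{S.10}
$$

Define
$$
\mathcal M=\sup_{t\in[0,1]}\frac{\sqrt n\,|\hat\mu(t^*)-\mu(t)|}{\hat\sigma(t^*)},\qquad
\mathcal M_0=\max_{\mathcal T_n}\Big|\sum_i\frac{\xi_i}{\sigma\sqrt n}\Big|,\qquad
\mathcal B_0=\max_{\mathcal T_n}\Big|\sum_i\frac{\omega_i\xi_i}{\sigma\sqrt n}\Big|.
$$
Hoeffding's inequality gives $\mathcal M_0\le C\sqrt{\log n}$ with probability $1-O(1/n)$. Combining this with Theorem 1, (S.10) and $|\mu(t)-\mu(t^*)|\le M/n$, we get $|\mathcal M-\mathcal M_0|\le n^{-c}$ with probability $1-O(1/n)$. On the event (S.10), a Gaussian union bound gives $|\mathcal B-\mathcal B_0|\le n^{-c}$ with conditional probability $1-O(1/n)$.

We now use Corollary 3.1 of Chernozhukov, Chetverikov and Kato (2013), in the following special case. Consider i.i.d. centered vectors whose dimension is polynomial in $n$ and whose coordinates are uniformly bounded with unit variance. Suppose a statistic and its bootstrap version approximate, in the sense just shown, the maximal coordinate of the normalized sum and of its Gaussian multiplier version. Then the statistic is at most its bootstrap $(1-\alpha)$ quantile with probability $1-\alpha+O(n^{-c})$. Applying this to $(\pm\xi_i(t)/\sigma(t))_{t\in\mathcal T_n}$ proves the theorem. ∎

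**Proof of Theorem 3.** We use the two-point method and Assouad's lemma (Tsybakov, 2009, Theorems 2.2 and 2.12). The first says that if two laws of the data have bounded Kullback–Leibler divergence, or total variation distance tending to zero, then the minimax squared error is at least $c$ times the squared distance between their parameters. The second says that if laws are indexed by $\{0,1\}^J$ and neighbors have bounded divergence, then the minimax expected Hamming error is at least $cJ$.

Let $X$ have first coordinate one and independent random signs as its other coordinates. Take $X$, $Z$ and the standard normal errors to be independent. Then $\beta_\tau=(\beta_1,0,\dots,0)'$, where $\beta_1(t)$ is the $\tau$th quantile of $Z(t)$.

Fix a smooth $\phi$ with compact support in $(0,1)$ such that $0\le\phi\le1$ and $\phi=1$ on $[1/3,2/3]$. Put $\bar\phi(u)=\phi((u+1)/2)$. Given $J\le T$, put $\phi_j(t)=\phi(Jt-j+1)$ for $1\le j\le J$. These functions have disjoint supports. By Lemma 4 and by counting grid points,
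$$
\Big\|\sum_ja_j\phi_j\Big\|_{C^r}\le CJ^r\max_j|a_j|,\qquad\sum_l\phi_j(t_l)^2\le2T/J. \tag{S.11}
$$
It suffices to obtain each term of $\rho$ separately. The constants in the constructions do not depend on $M$, so the laws belong to $\mathcal P_0$ once $M_0$ is large enough.

*The term $n^{-1/2}$.* Compare the constant curves $Z=U$ and $Z=U+n^{-1/2}$. The divergence is at most $1/2$, even if the curves are observed exactly.

*The term $T^{-r}$.* Compare $Z(t)=U$ and $Z(t)=U+T^{-r}\sin(\pi Tt)$. The perturbation is bounded in $C^r$ by Lemma 4. It vanishes on the grid, so the data have the same law.

*The term $\delta$.* We may assume $\delta\ge T^{-r}$. Let $J=\lceil\delta^{-1/r}\rceil\le T$ and $b_0=\delta^{1/s}$. For $\vartheta\in\{0,1\}^J$, put
$$
Z(t)=U+\delta\,\bar\phi(U/b_0)\sum_j\vartheta_j\phi_j(t).
$$
At a fixed $t$ we have $Z(t)=U+a\bar\phi(U/b_0)$ with $0\le a\le b_0^s$. Since $s>1$, the map $u\mapsto u+(a/b_0)\bar\phi(u)$ has derivative at least $1/2$. Its inverse $\iota$ therefore has bounded derivatives of each fixed positive order. Put $k(z)=a\bar\phi(\iota(z/b_0))$. The distribution function of $Z(t)$ is
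$$
F_U(z-k(z))=F_U(z)-k(z)\int_0^1f_U(z-uk(z))\,du .
$$
The $j$th derivative of the last term is $O(b_0^{s-j})$, so Lemma 4 bounds the $C^s$ norm. The $\tau$th quantile is $a$, and the density there is $f_U(0)$. Thus (A2) holds and $\beta_1=\delta\sum_j\vartheta_j\phi_j$. By (S.11), both $Z-U$ and $\beta_1$ lie in a fixed ball of $C^r$. With $p_t$ the Taylor polynomial, $R_{t,u}$ is bounded and (A3) follows.

Revealing the $U_i$ can only increase divergences. For neighbors differing in coordinate $j$, the divergence is therefore at most
$$
\frac n2\,\delta^2\,\mathbb E\bar\phi(U/b_0)^2\sum_l\phi_j(t_l)^2\le CnT\delta^{2+1/s+1/r}=C.
$$
Each coordinate contributes a multiple of $\delta^2/J$ to the squared $L^2$ distance. Assouad's lemma gives the bound $c\delta^2$.

*The term $(A/\sqrt{\log n})^s$.* Use Lemma 5 with $\sigma=A$, and let $J=\lceil1/h_0\rceil$, so that $J^r\le C/A$. For $\vartheta\in\{0,1\}$, let $H_1,\dots,H_J$ be conditionally i.i.d. given $U$, with density (S.4). Put
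$$
Z(t)=U+\sum_jH_j\phi_j(t).
$$
Lemma 5(ii) gives (A2). It also shows that $\beta_1(t)=z_\vartheta(\sum_j\phi_j(t))$ has $k$th derivative $O(AJ^k)$ for $k\le m$, so $\beta_1$ is bounded in $C^r$.

To verify (A3), let $j$ and $j'$ index the cells containing $t$ and $u$, and let $p_t$ be the Taylor polynomial of degree $m-1$. Only these two cells contribute to $Z(u)-p_t(u)$, so
$$
R_{t,u}\le C(|H_j|+|H_{j'}|)/A .
$$
The joint density of $U$ and these one or two heights is at most four times the corresponding product of $f_U$ and $f_H$. Integrating first over $U$ gives a factor of at most $|I|$. Lemma 5(i) bounds the remaining integral, which proves (A3).

Now reveal $U$. The observations in different cells are then independent. In cell $j$, the least squares estimate of $H_j$ is sufficient. It equals $H_j$ plus an independent normal error of variance
$$
\Big\{\sum_l\phi_j(t_l)^2\Big\}^{-1}\ge\frac{J}{2T}\ge\frac{A^2}2 .
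$$
By Lemma 5(iv), the two laws of the whole sample are within $CnJ(nT)^{-2}\to0$ in total variation. By Lemma 5(iii), their coefficient functions differ by at least $c(A/\sqrt L)^s$ on a set of measure $1/3$. Since $L\asymp\log n$, the two-point method completes the proof. ∎

**Proof of Theorem 4.** Take $C_0\ge1$. Both choices of $b$ satisfy $\max(\delta^{1/s},1/n)\le b\to0$. We show that $\varrho\le Cb^s$. Since $s>1$, this implies $\varrho\le b$, and Lemma 3(ii) with $p=2$ gives the theorem. It is enough to bound $\Gamma\delta+e^{C_1\lambda^2}T^{-r}$ by $C\rho$.

In the critical case $b\ge A\log n$, so (S.1) applies. If $e_4>e_*$, then $\lambda$ is at most a negative power of $n$, and (S.1) applies again.

The remaining case is $e_4=e_*<e_3$. Here $\lambda\le\sqrt{\log n}/C_0$. Given $c>0$, choose a constant $u\le1/2$ with $2uN\le c\log n$, and then choose $C_0$ with $C_1/(C_0u)^2\le c$. This gives $\Gamma\le n^{2c}$ and $e^{C_1\lambda^2}\le n^c$. For small $c$ we obtain $\Gamma\delta=o(\rho)$.

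If $e_2>e_*$, we likewise obtain $e^{C_1\lambda^2}T^{-r}=o(\rho)$. If $e_2=e_4$, then $s=2r+1$ and $b\ge T^{-r/s}=A$. Hence $\lambda\le1$ and $e^{C_1\lambda^2}T^{-r}\le C\rho$. ∎

**Proof of Theorem 5.** Take $X$ and the errors as in the proof of Theorem 3. Put $\sigma_w^2=\sum_lw_l^2$ and $\sigma=\sqrt L\,(TL)^{-r/(2r+s)}$. Then
$$
(\sigma/\sqrt L)^s=(T\sigma^2)^{-r}=(TL)^{-rs/(2r+s)}. \tag{S.12}
$$

Suppose $\sigma_w\ge\sigma$. Use the constant curves $Z=U+H$, with $H$ as in (S.4). Both laws lie in $\mathcal P_0$ by Lemma 5(ii). The presmoothed value is $U+H$ plus an independent $N(0,\sigma_w^2)$ error. By Lemma 5(iv), the two laws of the presmoothed sample are within $Cn(nT)^{-2}$ in total variation. By Lemma 5(iii), the quantiles differ by at least $c(\sigma/\sqrt L)^s$.

Suppose instead that $\sigma_w<\sigma$. Put $h=(12T\sigma^2)^{-1}$, so that $h\to0$ and $Th\to\infty$. The function $k(u)=h^r\bar\phi((u-t)/h)$ is bounded in $C^r$. By the Cauchy–Schwarz inequality, $\bar k=\sum_lw_lk(t_l)$ satisfies
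$$
|\bar k|\le\sigma h^r\sqrt{3Th}=h^r/2 .
$$
The curves $Z(u)=U$ and $Z(u)=U+k(u)-\bar k$ give identical presmoothed data. Their quantiles at $t$ differ by at least $h^r/2$.

In both cases, (S.12) and the two-point method give the result. ∎

## S.4 Proofs of Lemmas

**Proof of Lemma 1.** The residue class contains at least $T/(2k)-1$ indices. This exceeds $m\nu$, because $h_0\to0$ and $K=O(\log T)$. The selected locations are consecutive in the class and lie within $2km\nu/T\le2m(h+k/T)$ of $t$. Locations in one group are at least $2k\nu/T$ apart, so each Lagrange weight is at most $m^{m-1}$ in absolute value.

There are thus at most $m\nu$ nonzero weights, each bounded by $m^{m-1}/\nu$. Since $\nu\ge Th/k$, both bounds on the weights follow. Interpolation reproduces polynomials of degree at most $m-1$. Finally, $\nu=1$ whenever $h\le k/T$. ∎

**Proof of Lemma 2.** All expectations are conditional on $X=x$. Constants do not depend on the running indices $k,j,v,q$.

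*Step 1: a localized norm.* Two integrations by parts in the Fourier inversion formula give $|G^{(k)}|\le C2^k\chi$ for all $k\ge1$. Put
$$
\Delta=Z(t)-\tilde Z,\qquad\chi_*=\chi\big((y-Z(t))/b\big),\qquad\Lambda=(1+|\Delta|/b)^2 .
$$
Since $\chi(u+u')\le\chi(u)(1+|u'|)^2$, every $z$ between $Z(t)$ and $\tilde Z$ satisfies
$$
b^\ell|g^{(k+\ell)}(y-z)|\le C2^kb^{-k}\chi_*\Lambda,\qquad k\ge1. \tag{S.13}
$$
Define $[V]_q=(b^{-1}\mathbb E[\chi_*|V|^q])^{1/q}$ for $q\ge1$. This is an $L^q$ norm, so the Hölder and Minkowski inequalities apply. As $\chi_*\le1$,
$$
\|\chi_*\Lambda V\|_q\le b^{1/q}[\Lambda]_{2q}[V]_{2q}. \tag{S.14}
$$
Apply (A3) to the intervals $y+b[j,j+1)$, $j\in\mathbb Z$, and sum against the decay of $\chi$. This gives $b^{-1}\mathbb E[\chi_*e^{R_{t,u}^2/M^2}]\le C$. Hence, for all $q\ge1$,
$$
[1]_q\le C,\qquad[R_{t,u}]_q\le C\sqrt q. \tag{S.15}
$$

*Step 2: the individual factors.* By Lemma 1, the bias of a smoother given the curve is $\sum_lw_l\{Z(t_l)-p_t(t_l)\}$. By (S.15), its $[\cdot]_q$ norm is at most $C\sqrt q\,(h+k/T)^r$. By (A4), its noise has conditional $L^q$ norm at most $C\{qk/(Th)\}^{1/2}$. In particular,
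$$
[\Delta]_q\le C\sqrt q\,A,\qquad[\Lambda]_2+[\Lambda]_{2p}\le C(1+\lambda)^2. \tag{S.16}
$$

Let $\mathcal F$ be generated by $X$, the curve $Z$ and the errors with even index. Put $\bar D_{kjv}=\mathbb E[D_{kjv}\mid\mathcal F]$. We have $K/T\le h_0$, and for $v\ge1$ we have $D_{kjv}=0$ unless $k/T<2h_v$. Therefore
$$
[\bar D_{kjv}]_q\le C\sqrt q\,A2^{-rv},\qquad
\mathbb E\big[|D_{kjv}-\bar D_{kjv}|^{2p}\mid\mathcal F\big]^{1/(2p)}\le C\sqrt k\,A2^{v/2}. \tag{S.17}
$$
The sum over $v$ is finite and telescopes:
$$
\sum_{v\ge0}\bar D_{kjv}=\Delta+B_{kj},\qquad[B_{kj}]_q\le C\sqrt q\,(k/T)^r\le C\sqrt q\,A. \tag{S.18}
$$
Here $B_{kj}$ is the bias of $S_{kj}(k/T)$. For fixed $k$, factors with different $j$ are independent given $\mathcal F$.

*Step 3: two series.* Put
$$
n_k=\binom{N+k-1}{k-1},\qquad\kappa_k=\frac{C^k\lambda^{k-1}}{\sqrt{(k-1)!}} .
$$
The number $n_k$ counts the vectors $\boldsymbol v=(v_1,\dots,v_k)$ with $|\boldsymbol v|=\sum_jv_j=N$. The quantity $n_ku^{k-1}(1-u)^N$ is a binomial probability. Hence $n_k\le u^{-(k-1)}e^{2uN}$ for $0<u\le1/2$. The Cauchy–Schwarz inequality gives $\sum_{j\ge0}z^j/\sqrt{j!}\le\sqrt2\,e^{z^2}$. For $C_1$ large, it follows that
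$$
(1+\lambda)^2\sum_{k\ge1}2^k\kappa_k\le Ce^{C_1\lambda^2},\qquad(1+\lambda)^2\sum_{k\ge1}\kappa_kn_k\le C\Gamma. \tag{S.19}
$$
Below we also use $k^{k/2}/k!\le e^{k/2}/\sqrt{k!}$.

*Step 4: proof of (ii).* Use conditional independence, then Hölder's inequality with exponent $2pk$, and then (S.17):
$$
\Big[\prod_jD_{kjv_j}\Big]_{2p}\le\prod_j\Big([\bar D_{kjv_j}]_{2pk}+C\sqrt k\,A2^{v_j/2}\Big)\le(C\sqrt k\,A)^k2^{|\boldsymbol v|/2}.
$$
Each value of $|\boldsymbol v|\le N$ is taken by at most $n_k$ vectors. Thus $[V_k]_{2p}\le(C\sqrt k\,A)^kn_k2^{N/2}$.

By (S.13), (S.14) and (S.16), the $k$th term of (2.2) contributes at most
$$
b^{1/p}(1+\lambda)^2\,\lambda2^{N/2}\,\kappa_kn_k
$$
to $\|b^\ell W^{(\ell)}(y)\|_p$. By the mean value theorem, the remaining term $g(y-\tilde Z)-g(y-Z(t))$ contributes at most $Cb^{1/p}(1+\lambda)^2\lambda$. Now sum using (S.19), and note that $\lambda2^{N/2}=(Th_Nb^2)^{-1/2}$.

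*Step 5: proof of (i).* By conditional independence and (S.18),
$$
\mathbb E[V_k\mid\mathcal F]-\Delta^k=\Big\{\prod_j(\Delta+B_{kj})-\Delta^k\Big\}-\sum_{|\boldsymbol v|>N}\prod_j\bar D_{kjv_j}.
$$
The term in braces equals $\sum_jB_{kj}\Delta^{j-1}\prod_{j'>j}(\Delta+B_{kj'})$. By Hölder's inequality, its $[\cdot]_2$ norm is at most $(C\sqrt k)^kA^{k-1}T^{-r}$.

Every $\boldsymbol v$ with $|\boldsymbol v|>N$ dominates, coordinate by coordinate, some vector with sum $N$. Hence
$$
\sum_{|\boldsymbol v|>N}2^{-r|\boldsymbol v|}\le n_k2^{-rN}(1-2^{-r})^{-k}.
$$
Using (S.17) and $A2^{-rN}=h_N^r$, we obtain
$$
\big[\mathbb E[V_k\mid\mathcal F]-\Delta^k\big]_2\le(C\sqrt k)^kA^{k-1}\big(T^{-r}+n_kh_N^r\big). \tag{S.20}
$$

Taylor's theorem gives, for some $z$ between $Z(t)$ and $\tilde Z$,
$$
g(y-Z(t))=\sum_{k=0}^K\frac{(-\Delta)^k}{k!}g^{(k)}(y-\tilde Z)+\frac{(-\Delta)^{K+1}}{(K+1)!}g^{(K+1)}(y-z).
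$$
Subtract this from (2.2) and condition on $\mathcal F$. Then apply (S.13), (S.14) with $q=1$, (S.16) and (S.20). The result is
$$
|\mathbb EW(y)|\le(1+\lambda)^2\Big\{\sum_{k=1}^K\kappa_k(T^{-r}+n_kh_N^r)+A\kappa_{K+1}\Big\}
\le C\Gamma h_N^r+Ce^{C_1\lambda^2}(T^{-r}+2^{-K}).
$$
By the choice of $K$, $2^{-K}\le T^{-r}$.

Finally, $\mathbb Eg(y-Z(t))=\int G'(u)P(Z(t)\le y-bu)\,du$. The kernel $G'$ integrates to one, and all its moments of positive integer order vanish. By (A2), this integral differs from $P(Z(t)\le y)$ by at most $Cb^s$. ∎

**Proof of Lemma 3.** (i) If $N\ge1$, then $h_N>\delta^{1/r}/2$, so
$$
nTh_Nb\ge nT\delta^{1/r+1/s}/2=\delta^{-2}/2 .
$$
If $N=0$, then $(Th_N)^{-1}=A^2\le\delta^2$ and $nb\ge1$. This proves the first assertion.

By Lemma 2(ii) and (A1), the variable $b^{|\mathcal S|}\partial_{\mathcal S}\{XW(X'\theta)\}$ satisfies the hypothesis of (S.3) with $B=C\Gamma(Th_Nb^2)^{-1/2}$. The moment bounds of that lemma also justify differentiating under the expectation. Now (S.2) gives the bound $C\Gamma(nTh_Nb)^{-1/2}\le C\Gamma\delta$.

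The scaled derivatives of $X\{g(X'\theta-Z(t))-\tau\}$ are bounded. By (S.2) and Rosenthal's inequality, this part of $\Psi_n-\mathbb E\Psi_n$ contributes at most $Cn^{-1/2}$. Lemma 2(i) and $h_N^r\le\delta$ give $\|\mathbb E\Psi_n-\Psi\|\le C\varrho$. Adding the three bounds proves (i).

(ii) By (A2), $F'_{t,x}\ge1/(2M)$ on a fixed neighborhood of zero. As $F_{t,x}$ is nondecreasing, it follows that $u\{F_{t,x}(u)-\tau\}\ge cu^2$ for $|u|\le3M^2$. Thus (A1) gives $(\theta-\beta)'\Psi(\theta)\ge c\|\theta-\beta\|^2$ for $\|\theta\|\le2M$.

Since $\Psi(\beta)=0$ and $\|\Psi_n(\hat\beta)\|\le\|\Psi_n(\beta)\|$,
$$
c\|\hat\beta-\beta\|\le\|\Psi(\hat\beta)\|\le\|(\Psi_n-\Psi)(\hat\beta)\|+\|(\Psi_n-\Psi)(\beta)\|.
$$
Because $\varrho\le b$, the ball of radius $2^j\varrho$ about $\beta$ is covered by $C2^{jd}$ cubes of side $b$. Apply part (i) with moment order $p+d+1$, Markov's inequality and a union bound. For $j\ge1$ this gives
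$$
P\big(2^{j-1}\varrho<\|\hat\beta-\beta\|\le2^j\varrho\big)\le C2^{-j(p+1)}.
$$
Summing over $j$ yields $\mathbb E\|\hat\beta-\beta\|^p\le C\varrho^p$. ∎

**Proof of Lemma 4.** Let $k=\lceil\varsigma\rceil-1$. The derivatives of order at most $k$ are bounded by $B$. Also,
$$
|f^{(k)}(u)-f^{(k)}(u')|\le Bh^{\varsigma-k}\min(2,|u-u'|/h)\le2B|u-u'|^{\varsigma-k}.
$$
This bounds the Hölder constant. ∎

**Proof of Lemma 5.** Put $\varepsilon=\omega^{1-s}$, which is at most a negative power of $n$.

(i) The characteristic function of $f_H$ is
$$
\hat f_H(u)=\Big\{\frac{\sin(\pi u/\omega)}{\pi u/\omega}\Big\}^L .
$$
It vanishes at $\pm\omega$, so (S.4) integrates to one. Since $\varepsilon\le1/2$, the function (S.4) lies between $f_H/2$ and $2f_H$. By Hoeffding's lemma, $f_H$ is sub-Gaussian with variance proxy $L\pi^2/\omega^2=\pi^2\sigma^2$.

(ii) The distribution function of $U+vH$ is
$$
F(z,v)=\int f_H(y)\int_{-\infty}^{z-vy}f_U(u)\big\{1+\vartheta\varepsilon\sin\big(\omega(u+y-z_*)\big)\big\}\,du\,dy .
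$$
For $\vartheta=0$, its derivatives in $z$ of each fixed order are bounded. The additional term in the density $\partial_zF$ has $j$th derivative $O(\omega^{j+1-s})$. By Lemma 4 it is bounded in $C^{s-1}$. This proves the $C^s$ bound.

Since $\int|y|^kf_H(y)\,dy\le C\sigma^k$, differentiation gives, for fixed $j+k\ge1$,
$$
|\partial_z^j\partial_v^kF|\le C\sigma^k(1+\varepsilon\omega^{j+k-1}). \tag{S.21}
$$
We have $F(0,0)=\tau$, so $|F(0,v)-\tau|\le C\sigma$. Also $\partial_zF\ge c$ for $|z|\le1$. Hence $|z_\vartheta(v)|\le C\sigma$, and the density at the quantile is at least $c$.

Consider the function $(u,v)\mapsto\{F(\sigma u,v)-\tau\}/\sigma$. By (S.21), its partial derivatives of a fixed total order $j\ge1$ are bounded by $C(1+\varepsilon L^{(j-1)/2})\le C$. Its derivative in $u$ is at least $c$ on its zero set $u=z_\vartheta(v)/\sigma$. Implicit differentiation gives the bounds on $z_\vartheta^{(j)}$.

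(iii) Let $f=f_U*f_H$. The density of $U+H$ is $f(z)\{1+\vartheta\varepsilon\sin(\omega(z-z_*))\}$, and $z_0(1)=z_*$. For $\vartheta=1$, two integrations by parts and $\int|f''|\le C$ give
$$
F(z_*,1)-\tau=\varepsilon\int_{-\infty}^{z_*}f(z)\sin\big(\omega(z-z_*)\big)\,dz=-\frac{\varepsilon f(z_*)}\omega+O\Big(\frac\varepsilon{\omega^2}\Big).
$$
Here $f(z_*)\ge c$ by (ii). The density of $U+H$ is bounded, so $|z_1(1)-z_*|\ge c\varepsilon/\omega=c\,\omega^{-s}$.

(iv) Further convolution cannot increase total variation, so we may take $\sigma'=\sigma/2$. Let $D$ be the difference of the two convolved densities. Fourier inversion gives
$$
\|D\|_\infty\le\int|\hat f_H(z-\omega)|\,e^{-\sigma^2z^2/8}\,dz .
$$
For $|z|\le\omega/2$ we have $|\hat f_H(z-\omega)|\le(2/\pi)^L$. The integral over $|z|>\omega/2$ is at most $C\sigma^{-1}e^{-\sigma^2\omega^2/32}$. Thus $\|D\|_\infty\le C\sigma^{-1}e^{-L/32}$.

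Moreover, $|D|$ is bounded by the density $f_H*N(0,\sigma^2/4)$, which is centered and has variance at most $C\sigma^2$. Split the integral of $|D|$ at $|y|=\sigma e^{L/96}$ and apply Chebyshev's inequality to the outer part. This yields
$$
\int|D|\le Ce^{-L/48}\le C(nT)^{-2},
$$
as required. ∎
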